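# Global optimality of periodic economic model predictive control for most price profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic model predictive control (MPC) with an artificial periodic orbit is known to perform no worse than a *locally* optimal orbit that has the period $T$ of the prices. In nonconvex problems a better orbit of period $T$ may exist, and a trajectory with a longer period, or with none, may be better still. We show that both situations are atypical for long periods. The price profile ranges over a box of arbitrarily small fixed width around a nominal profile, and the online problem is assumed to be solved globally. First, consider nonlinear systems with hard constraints, uniform controllability and detectability properties, and terminal sets that allow a change to any orbit passing nearby. Except on a fraction $Ce^{-cT}$ of the box, the scheme finds the globally optimal $T$-periodic orbit with any prediction horizon, including zero. Second, consider smooth incrementally stable systems with priced, possibly mixed-integer inputs and soft state constraints. Except on a fraction $Ce^{-c\sqrt T}$, the system is strictly dissipative with respect to that orbit, and the closed loop has the optimal average cost among all trajectories. An example shows that neither exceptional fraction can decay faster than exponentially.

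**Index Terms.** Economic MPC, periodic optimal control, nonconvex optimization, dissipativity, smoothed analysis

## I. Introduction

Economic MPC optimizes the operating cost of a plant directly. Under periodic prices, it is natural to end each prediction near a periodic orbit that is itself optimized online. Köhler, Müller and Allgöwer [1] showed how to do this with an arbitrarily short horizon, and they bounded the average cost by that of a locally optimal $T$-periodic orbit.

*Motivation:* A local minimum says little about a nonconvex plant. With finitely many input values and stable dynamics, for instance, every periodic orbit is isolated and hence a local minimum. Moreover, the best operation need not share the period of the prices. We therefore ask when the scheme of [1] attains the true optimum.

*Related Work:* Artificial setpoints for economic MPC were studied in [2], [3], and periodicity constraints in [4]; see the survey [5]. For nonconvex problems, these methods and their adaptive extension [6] compare the closed loop with a locally optimal or best reachable reference.

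Stability and performance results relative to an optimal periodic regime, from [7], [8] to the recent [9], [10], assume dissipativity. This property follows from duality in convex problems and is hard to verify otherwise. In ergodic optimization, Lipschitz-generic costs over expanding maps have a periodic optimum [11], but the period is not prescribed and the perturbations are arbitrary functions.

The closest techniques come from randomly forced mechanical Lagrangians on the torus. There, favourable stretches of forcing push all minimizers through a narrow region [12], random linear terms give quadratic nondegeneracy [13], and boundary data are forgotten exponentially [14]. Our use of favourable blocks follows these ideas. Correlation decay in discrete decision networks with random rewards is studied in [15]. Measuring the exceptional instances near an arbitrary nominal one is the viewpoint of smoothed analysis [16].

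*Contribution:* We keep the optimization problem of [1, Sec. IV-B], vary only the linear prices, and assume neither convexity nor dissipativity.

a) Under controllability, detectability and a condition on the terminal sets, the artificial orbit converges to the global $T$-periodic optimum for all but an exponentially small fraction of profiles (Theorem 1). Hard state and input constraints are allowed.

b) For smooth incrementally stable systems with priced mixed-integer inputs and soft state constraints, strict dissipativity holds for all but a fraction $Ce^{-c\sqrt T}$ of profiles. The closed-loop average cost is then exactly optimal among all trajectories (Theorem 2).

As in [1], the performance statements concern a fixed profile and globally solved online problems. The bounds are asymptotic in $T$, and our rates $c$ are exponentially small in the inverse width of the box.

*Outline:* Section II presents the scheme and two ways in which it can fail. Sections III and IV prove the two theorems. Section V gives an example, and Section VI concludes.

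*Notation:* The Euclidean norm of a vector or finite sequence is $\|\cdot\|$. The cyclic distance modulo $P$ is $d_P$, and $d=d_T$. We write $k_+=\max\{k,0\}$. Positive constants $C,c$ may change from line to line.

## II. Periodic economic model predictive control

### A. Problem setup

Consider the system $x(t+1)=f(x(t),u(t),t)$ with compact constraints $(x(t),u(t))\in\mathcal Z(t)\subset\mathbb R^{n+m}$ and stage cost

$$\ell(x,u,t)=\ell_0(x,u,t)+y(t)^\top h(x,u).$$

The functions $f,\ell_0,h$ are continuous, the priced output $h$ takes values in $[-R,R]^q$, and all data are $T$-periodic in $t$. Given a nominal profile $\bar y$ and a width $\sigma>0$, the price profile lies in

$$\mathbb Y=\{y:\ \|y(t)-\bar y(t)\|_\infty\le\sigma,\ t=0,\dots,T-1\}.$$

Let $\mathbb P$ be normalized Lebesgue measure on $\mathbb Y$. Statements about growing $T$ refer to problems that share the constants in our assumptions, such as one plant under longer and longer price cycles.

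Given compact sets $\mathcal Z_r(t)\subseteq\mathcal Z(t)$, let $\mathcal Z_T\neq\emptyset$ be the compact set of $T$-periodic trajectories $r=(x_r,u_r)$ with $r(t)\in\mathcal Z_r(t)$. Orbits are indexed by absolute time. For a time interval $A$, put

$$J_A(r)=\sum_{t\in A}\ell(r(t),t),\qquad J=J_{[0,T)},\qquad J^*=\min_{r\in\mathcal Z_T}J(r).$$

### B. Existing scheme

For a horizon $N\ge0$, the scheme of [1, Sec. IV-B] solves at time $t$

$$\min_{u(\cdot|t),\,r\in\mathcal Z_T}\ \sum_{k=0}^{N-1}\ell(x(k|t),u(k|t),t+k)+V_f(x(N|t),r,t+N)+\beta(t)J(r)\tag{1}$$

subject to the dynamics, the constraints $\mathcal Z$, and

$$x(0|t)=x(t),\qquad x(N|t)\in\mathcal X_f(r,t+N),\qquad J(r)\le\kappa(t).$$

We assume that a global minimizer is obtained whenever (1) is feasible, and we call its orbit $r^t$. The first input is applied, or the terminal controller $k_f(x(t),r^t,t)$ if $N=0$. The memory state is updated by $\kappa(t+1)=J(r^t)$ and therefore decreases to a limit $\kappa_\infty$. Let $J_{\min}(t)$ be the infimum of $J(r)$ over the feasible points of (1).

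**Assumption 1.** The terminal cost $V_f$ is bounded. There is $\delta>0$ such that, for all $t$, $r\in\mathcal Z_T$ and $x\in\mathcal X_f(r,t)$, the input $u=k_f(x,r,t)$ and the state $x^+=f(x,u,t)$ satisfy $(x,u)\in\mathcal Z(t)$ and

$$V_f(x^+,r,t+1)-V_f(x,r,t)\le-\ell(x,u,t)+J(r)/T,\tag{2}$$

$$x^+\in\mathcal X_f(\tilde r,t+1)\quad\text{for all }\tilde r\in\mathcal Z_T\text{ with }\|\tilde r(t+1)-r(t+1)\|\le\delta.\tag{3}$$

The modified terminal cost of [1, Lemma 5] satisfies (2). Condition (3) is stronger than [1, Lemma 1], where the two orbits are close over the whole period. The proof of that lemma gives (3) when the incremental Lyapunov function and the size of the terminal set depend continuously on the current reference point only. This is the design used for the reactor in [1].

**Assumption 2.** The weights satisfy $\beta(t)\ge0$ and $\beta(t+1)-\beta(t)\le c_\beta$. If $\liminf_tJ_{\min}(t)<\kappa_\infty$, then $\beta(t)\to\infty$.

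This covers the self-tuning weights in [1, Thm. 1], as well as $\beta(t)=\beta(0)+t$. The following facts are due to [1], [3]; we include the short proof.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let (1) be feasible at $t=0$. Then (1) is feasible at all times, $\kappa_\infty\le\liminf_tJ_{\min}(t)$, and

$$\overline J_{cl}:=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\ell(x(t),u(t),t)\le\kappa_\infty/T.$$

*Proof.* Shift the optimal inputs, append $k_f$, and keep $r^t$. This candidate is feasible at $t+1$. Let $W(t)$ be the optimal value of (1) minus $\beta(t)\kappa_\infty$, which is bounded below. By (2),

$$W(t+1)-W(t)\le-\ell(x(t),u(t),t)+\kappa(t+1)/T+c_\beta(\kappa(t+1)-\kappa_\infty).$$

Averaging gives the cost bound.

The first two terms in (1) are bounded, so optimality gives $\kappa(t+1)\le J_{\min}(t)+M/\beta(t)$ for some constant $M$. If $\liminf_tJ_{\min}(t)<\kappa_\infty$, then $\beta(t)\to\infty$, which contradicts this inequality. ∎

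### C. Pitfalls: local minima and longer periods

Let $u\in\{-1,1\}$, let the state store the last $N+1$ inputs, and let

$$\ell=s\,u(t-1)u(t)+y(t)u(t),\qquad s\in\{-1,1\},\quad\bar y=0,\quad\sigma\le\tfrac14.$$

Let $G$ be the set of profiles whose partial sums $S_k=\sum_{t<k}(-s)^ty(t)$, $k\le T$, all lie in $[-\frac14,\frac14]$. It suffices that each increment points towards zero, so $\mathbb P(G)\ge2^{-T}$.

Suppose that a $T$-periodic input satisfies $u(t)=s\,u(t-1)$ at exactly $D\ge1$ times per period. Then $[0,T)$ splits into at most $D+1$ intervals on which $(-s)^tu(t)$ is constant. For $y\in G$, this gives

$$J\ge-T+2D-(D+1)/2\ge-T+1.\tag{4}$$

*A wrong local minimum.* Let $s=-1$. The constant inputs $\pm1$ cost $-T\pm S_T$, and all other orbits obey (4). On half of $G$ we have $S_T<0$, so the constant input $+1$ is optimal.

Use a terminal equality constraint and start at $x(0)=(-1,\dots,-1)$. The optimal orbit cannot be reached in $N$ steps, so for large $\beta(0)$ the scheme selects the constant input $-1$. The constraint $J(r)\le\kappa(t)$ then keeps it there forever. This happens on a fraction of at least $2^{-T-1}$ of the profiles.

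*A wrong period.* Let $s=1$ and let $T$ be odd. Every $T$-periodic orbit obeys (4), whereas the alternating input has average cost $-1$. Hence $T$-periodic operation is suboptimal on a fraction of at least $2^{-T}$ of the profiles.

Both systems satisfy all assumptions below, with constants independent of $T$. Exceptional sets of exponentially small size are therefore unavoidable.

## III. Convergence to the globally optimal orbit

Condition (3) lets the scheme switch to any orbit that passes near the current reference point, however different it is at other times. We first derive the resulting optimality property of the limiting orbit. We then show that, for most profiles, only the global minimizer has this property.

### A. Controllability and detectability

**Assumption 3.** There are $\nu\in\mathbb N$ and $c_s>0$ such that, for all $y\in\mathbb Y$, all $r,r'\in\mathcal Z_T$ and every interval $A$ with $|A|\le T-\nu$, some $\tilde r\in\mathcal Z_T$ satisfies

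$$J(\tilde r)\le J(r)-J_A(r)+J_A(r')+c_s,\qquad\min_t\|\tilde r(t)-r(t)\|<\delta.$$

This says that a piece of one orbit can be inserted into another at bounded cost. It holds if, at every phase, any orbit can be steered to any other in $\nu_0$ steps within $\mathcal Z_r$. One may then take $\nu=2\nu_0+1$ and $c_s=4\nu_0\max|\ell|$.

**Assumption 4.** There is $c_d>0$ such that, for all $r,r'\in\mathcal Z_T$ and every finite interval $A\subset\mathbb Z$,

$$\sum_{t\in A}\|r(t)-r'(t)\|^2\le c_d\Big(1+\sum_{t\in A}\|h(r(t))-h(r'(t))\|^2\Big).\tag{5}$$

This is immediate for $h=(x,u)$. Letting $|A|\to\infty$ shows that a periodic orbit is determined by its outputs.

### B. The limiting reference

Call $r\in\mathcal Z_T$ *$\delta$-optimal at phase $t$* if $J(r)\le J(\tilde r)$ for every $\tilde r\in\mathcal Z_T$ with $\|\tilde r(t)-r(t)\|<\delta$. Call it *$\delta$-optimal* if this holds at every phase.

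**Lemma 1.** Let Assumption 4 hold. For almost every $y$, two orbits coincide if they have equal cost and each is $\delta$-optimal at some phase.

*Proof.* For a phase $t$ and a closed ball $Q$ with rational centre and radius, put

$$V_{t,Q}(y)=\min\{J(r):r\in\mathcal Z_T,\ r(t)\in Q\},$$

whenever the set is nonempty. These countably many functions are concave and Lipschitz. For almost every $y$ they are all differentiable, and any two with equal values have equal gradients. The latter holds because the gradient of a Lipschitz function vanishes almost everywhere on its zero set.

An orbit that is $\delta$-optimal at phase $t$ attains some $V_{t,Q}(y)$. Its output sequence is a supergradient of this function and thus equals the gradient. The two orbits therefore have the same outputs, so they coincide. ∎

**Proposition 2.** Let Assumptions 1, 2 and 4 hold, let $y$ be as in Lemma 1, and let (1) be feasible at $t=0$. Then $\kappa_\infty$ is the cost of a $\delta$-optimal orbit.

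*Proof.* Fix a phase $j$. By compactness, there are times $t_i\to\infty$ with $t_i+N+1\equiv j\pmod T$ along which $r^{t_i}$ converges to some $r^{(j)}$. This limit has cost $\kappa_\infty$.

Suppose that $\|\tilde r(j)-r^{(j)}(j)\|<\delta$ and $J(\tilde r)<\kappa_\infty$. By (3), the shifted inputs together with $\tilde r$ are feasible at time $t_i+1$ for all large $i$. Then $\liminf_tJ_{\min}(t)<\kappa_\infty$, contrary to Proposition 1.

Thus $r^{(j)}$ is $\delta$-optimal at phase $j$. By Lemma 1, the orbits $r^{(0)},\dots,r^{(T-1)}$ coincide. ∎

### C. Typical price profiles

The next lemma shows that linear prices create global quadratic growth on a set of controlled measure. It is a weighted form of the sliding-paraboloid estimate from elliptic equations; compare Jensen's lemma [17, Lemma A.3] and [18].

**Lemma 2.** Let $\mathcal S$ be nonempty and compact, and let $H:\mathcal S\to\mathbb R$ and $w:\mathcal S\to[-R,R]^k$ be continuous. Let $\Lambda=\operatorname{diag}(a_1,\dots,a_k)$ with $0<a_i<\sigma/R$. In any cube of half-width $\sigma$, a fraction of at least $\prod_i(1-a_iR/\sigma)$ of the vectors $y$ admit a point $s^*\in\mathcal S$ with

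$$H(s)+y^\top w(s)\ge H(s^*)+y^\top w(s^*)+\tfrac12\|w(s)-w(s^*)\|_\Lambda^2\quad\text{for all }s\in\mathcal S.\tag{6}$$

*Proof.* The set of such $y$ is compact. Shrink the cube by $a_iR$ on both sides of coordinate $i$. For $\xi$ in the smaller box, choose a minimizer $s_\xi$ of $H+\xi^\top w-\frac12\|w\|_\Lambda^2$. Put $w_\xi=w(s_\xi)$ and $y_\xi=\xi-\Lambda w_\xi$. Then $y_\xi$ lies in the cube, and

$$H+y_\xi^\top w=\big(H+\xi^\top w-\tfrac12\|w\|_\Lambda^2\big)+\tfrac12\|w-w_\xi\|_\Lambda^2-\tfrac12\|w_\xi\|_\Lambda^2.$$

Hence $y_\xi$ satisfies (6) with $s^*=s_\xi$.

Adding the optimality inequalities for $\xi$ and $\xi'$ gives $(\xi-\xi')^\top(w_\xi-w_{\xi'})\le0$. Consequently,

$$\|y_\xi-y_{\xi'}\|_{\Lambda^{-1}}\ge\|\xi-\xi'\|_{\Lambda^{-1}}.$$

The map $y_\xi\mapsto\xi$ is thus well defined and nonexpansive in a Euclidean norm, so it cannot increase outer volume. Its image is the smaller box. ∎

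Define

$$L_1=\Big\lceil\frac{4c_d}{\delta^2}\max\Big\{1,\frac{16c_sR}{\sigma}\Big\}\Big\rceil,\qquad p_1=\exp\Big(-\frac{64\,qR\,c_dc_s}{\sigma\delta^2}\Big).$$

**Proposition 3.** Let Assumptions 3 and 4 hold, and let $T\ge L_1+\nu$. With probability at least $1-(1-p_1)^{\lfloor T/L_1\rfloor}$, every $\delta$-optimal orbit is globally optimal in $\mathcal Z_T$.

*Proof.* Put $a=32c_dc_s/(L_1\delta^2)$, so that $aR/\sigma\le\frac12$. Fix an interval $A$ of length $L_1$. By Lemma 2, with probability at least $(1-aR/\sigma)^{qL_1}\ge p_1$ there is $r'\in\mathcal Z_T$ with

$$J_A(r)\ge J_A(r')+\frac a2\sum_{t\in A}\|h(r(t))-h(r'(t))\|^2\quad\text{for all }r\in\mathcal Z_T.\tag{7}$$

This event depends only on the prices in $A$. A period contains $\lfloor T/L_1\rfloor$ disjoint such intervals, so (7) holds for one of them with the stated probability.

Let $r$ be $\delta$-optimal and let $\bar r$ be a global minimizer. The orbit $\tilde r$ in Assumption 3 cannot be cheaper than $r$, so $J_A(r)\le J_A(r')+c_s$. The same holds for $\bar r$. From (7) and (5),

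$$\sum_{t\in A}\|r(t)-\bar r(t)\|^2\le c_d(1+8c_s/a)\le L_1\delta^2/2.$$

At some phase, the two orbits are therefore less than $\delta$ apart. Since $r$ is $\delta$-optimal, $J(r)\le J(\bar r)$. ∎

**Theorem 1.** Let Assumptions 3 and 4 hold, and let $T\ge L_1+\nu$. There is a set $\mathbb Y_1\subseteq\mathbb Y$ with

$$\mathbb P(\mathbb Y_1)\ge1-(1-p_1)^{\lfloor T/L_1\rfloor}$$

such that every $y\in\mathbb Y_1$ has a unique globally optimal orbit $\bar r\in\mathcal Z_T$. For such $y$, any horizon $N\ge0$, any design satisfying Assumptions 1 and 2 with the given $\delta$, and any feasible initialization,

$$r^t\to\bar r\qquad\text{and}\qquad\overline J_{cl}\le J^*/T.$$

*Proof.* Intersect the sets from Lemma 1 and Proposition 3. Lemma 1 gives uniqueness, and Propositions 2 and 3 give $\kappa_\infty=J^*$. Compactness then gives $r^t\to\bar r$, and Proposition 1 gives the cost bound. ∎

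By Section II-C, the exponential dependence on $T$ is sharp up to the rate.

## IV. Optimality among all trajectories

We now remove the restriction to period $T$ for a class of stable systems. Dissipativity is first reduced to a growth condition on the $T$-periodic problem. We then prove this condition up to a small error, and finally remove the error.

### A. Stable systems with mixed-integer inputs

**Assumption 5.** The following conditions hold.

1. The priced output is $h=u$, and $\mathcal Z=\mathcal Z_r=\mathbb X\times\mathbb U$ with $\mathbb X$ compact and convex.
2. The set $\mathbb U$ is a product of $m$ finite unions of disjoint compact intervals, where single points are allowed. Its convex hull $\overline{\mathbb U}$ satisfies $f(\mathbb X\times\overline{\mathbb U},t)\subseteq\mathbb X$.
3. The functions $f$ and $\ell_0$ are $C^3$ near $\mathbb X\times\overline{\mathbb U}$, with derivatives bounded uniformly in $t$.
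4. There are $c_f\ge1$ and $\rho\in(0,1)$ such that, along every trajectory in $\mathbb X\times\overline{\mathbb U}$, each product of $k$ consecutive Jacobians $\partial f/\partial x$ has norm at most $c_f\rho^k$.

State constraints can thus enter only as penalties in $\ell_0$. In this section, $C$, $c$, $K$ and $L$ do not depend on $T$ or $\bar y$.

If $P$ is a multiple of $T$, each $P$-periodic input $u\in\overline{\mathbb U}^P$ generates a unique $P$-periodic trajectory, because an iterate of the period map is a contraction. Let $F_P(u)$ be its cost over $P$ steps, and write $F=F_T$.

**Lemma 3.** Assumption 5 implies Assumption 3 for every $\delta>0$, and inequality (5) for any two feasible trajectories. In addition, there is $K>0$ with the following properties.

(a) Let $v,v+\Delta\in\overline{\mathbb U}^P$ and $E(\Delta)=F_P(v+\Delta)-F_P(v)$. Partition the cycle into arcs with starting points $s_i$, and let $\Delta_i$ equal $\Delta$ on the $i$-th arc and zero elsewhere. Then

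$$\Big|E(\Delta)-\sum_iE(\Delta_i)\Big|\le K\sum_i\sum_t\rho^{d_P(t,s_i)}\|\Delta(t)\|^2.\tag{8}$$

(b) On $\overline{\mathbb U}^T$, the remainder of the second-order Taylor expansion of $F$ is at most $KT\|\Delta\|^3$ in absolute value.

*Proof.* Differentiating along a segment of initial states and inputs gives

$$\|x(t)-x'(t)\|\le c_f\rho^{t-s}\|x(s)-x'(s)\|+C\sum_{k=s}^{t-1}\rho^{t-k}\|u(k)-u'(k)\|.\tag{9}$$

Young's inequality yields (5). By (9), for fixed inputs a cost sum of any length is uniformly Lipschitz in the initial state. Choose $c_s$ such that changing the initial state changes such a sum by at most $c_s/2$. For Assumption 3, let $\tilde r$ have the input of $r'$ on $A$ and that of $r$ on the rest of the period. The cost bound follows, and (9) brings $\tilde r$ within distance less than $\delta$ of $r$ if $\nu$ is large.

The periodic trajectory $z=(x,u)$ is a $C^3$ function of $u$, by the implicit function theorem. Each derivative of $x$ is the periodic solution of an equation $\zeta(t+1)=f_x\zeta(t)+\omega(t)$, and hence satisfies

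$$\|\zeta(t)\|\le c_f\sum_{s<t}\rho^{t-s-1}\|\omega(s)\|.\tag{10}$$

By induction, the $k$-th derivative of $z$ in direction $\Delta$ is at most $C\|\Delta\|^k$ at each time, for $k\le3$. This proves (b).

Write $\partial_i$ for the derivative with respect to $u(i)$. By (10), $\|\partial_iz(t)\|\le C\rho^{(t-i)\bmod P}$. The source term for $\partial_i\partial_jx$ is at most $C\|\partial_iz(t)\|\,\|\partial_jz(t)\|$. Summing (10) over a period gives

$$\|\partial_i\partial_jF_P\|\le C\sum_{t=0}^{P-1}\|\partial_iz(t)\|\,\|\partial_jz(t)\|\le C\rho^{d_P(i,j)}.$$

Add the pieces $\Delta_i$ one at a time, and express each mixed difference as a double integral of the Hessian. The left side of (8) is then at most $C\sum\rho^{d_P(t,t')}\|\Delta(t)\|\,\|\Delta(t')\|$, summed over pairs in different arcs. A shortest path between such a pair contains some $s_i$. The sum is therefore at most

$$C\sum_i\Big(\sum_t\rho^{d_P(t,s_i)}\|\Delta(t)\|\Big)^2,$$

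and the Cauchy–Schwarz inequality gives (8). ∎

### B. A growth condition for dissipativity

A *block* $B$ is an arc of $L\le T$ phases. Define

$$b=\frac{8K}{(1-\rho)^2L},\qquad Y_B(\Delta)=\sum_{t=0}^{T-1}\rho^{d(t,B)}\|\Delta(t)\|^2.$$

On a cycle, each distance from a given point occurs at most twice. Hence

$$\frac1L\sum_{s\in B}\rho^{d(t,s)}\le\frac{2}{(1-\rho)L}\,\rho^{d(t,B)}.\tag{11}$$

Thus the error from a cut is small when averaged over a long block.

**Proposition 4.** Let Assumption 5 hold. Suppose that an orbit $\bar r$ with input $\bar u$, a block $B$ and a number $\alpha_0>0$ satisfy

$$F(u)-F(\bar u)\ge b\,Y_B(u-\bar u)+\alpha_0\|u-\bar u\|^2\quad\text{for all }u\in\mathbb U^T.\tag{12}$$

Then there are $\alpha>0$ and a storage function $\lambda$, Lipschitz in $x$ and $T$-periodic in $t$, such that on $\mathbb X\times\mathbb U$

$$\lambda(f(x,u,t),t+1)-\lambda(x,t)\le\ell(x,u,t)-\ell(\bar r(t),t)-\alpha\|(x,u)-\bar r(t)\|^2.\tag{13}$$

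*Proof.* **Part I.** Let $P=jT$, $u\in\mathbb U^P$ and $\Delta=u-\bar u$, and define $E$ with $v=\bar u$. Fix $s\in B$ and cut at $s,s+T,\dots,s+(j-1)T$. The right side of (8) is at most

$$S(\Delta):=\frac{2K}{1-\rho}\sum_{t=0}^{P-1}\rho^{d(t,s)}\|\Delta(t)\|^2.$$

Thus $E(\Delta)\ge\sum_iE(\Delta_i)-S(\Delta)$.

Let $\hat\Delta_i$ be the $T$-periodic extension of the $i$-th piece. By shift invariance, each of its $j$ pieces has the value $E(\Delta_i)$, and $S(\hat\Delta_i)=jS(\Delta_i)$. Applying (8) to $\hat\Delta_i$ and dividing by $j$ gives

$$E(\Delta_i)\ge F(\bar u+\hat\Delta_i)-F(\bar u)-S(\Delta_i).$$

Insert (12) and sum over $i$:

$$E(\Delta)\ge\sum_{t=0}^{P-1}\big(b\rho^{d(t,B)}+\alpha_0\big)\|\Delta(t)\|^2-2S(\Delta).$$

Now average over $s\in B$. By (11), the term containing $b$ absorbs $2S(\Delta)$. Hence $E(\Delta)\ge\alpha_0\|\Delta\|^2$ for every $j$.

**Part II.** Take any feasible trajectory $z=(x,u)$ on a finite interval. Continue its input by $\bar u$ up to a length divisible by $T$, and repeat it periodically. Comparing the resulting periodic trajectory first with $z$ and then with $\bar r$ involves two changes of initial state. Part I therefore gives

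$$\sum_t\big[\ell(z(t),t)-\ell(\bar r(t),t)\big]\ge\alpha_0\sum_t\|u(t)-\bar u(t)\|^2-c_s.$$

Put $\alpha=\alpha_0/c_d$. By (5), the right side of (13), summed along any finite trajectory, is at least $-c_s-\alpha_0$.

Let $-\lambda(x,t)$ be the infimum of these sums over all finite trajectories starting from $x$ at time $t$, including the empty one. This is the available storage [19]. It is finite, periodic, and Lipschitz by (9). Splitting off the first step gives (13). ∎

**Remark 1.** Take $B$ to be the whole period and apply Lemma 2 with $a_i=4b$. For *every* $T$, strict dissipativity then fails on a fraction of at most $32mKR/((1-\rho)^2\sigma)$ of the profiles. This is useful for wide price ranges. The next subsection treats arbitrarily small $\sigma$.

### C. The growth condition for typical profiles

**Proposition 5.** Let Assumption 5 hold. There is a block length $L$ such that the following holds for all large $T$, with a deterministic $\epsilon\in(0,Ce^{-c\sqrt T}]$. With probability at least $1-Ce^{-c\sqrt T}$, some block $B$ satisfies

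$$F(u)-F(\bar u)\ge2b\,Y_B(u-\bar u)-\epsilon\tag{14}$$

for all $u\in\mathbb U^T$ and every minimizer $\bar u$ of $F$ on $\mathbb U^T$.

*Proof.* **Part I: a window with many good blocks.** Put $a=128b$, and choose $L$ so large that

$$\theta:=\rho^{L/2}\le\tfrac14,\qquad L\ge2/(1-\sqrt\rho),\qquad aR\le\sigma/2.$$

Then $\sum_t\rho^{d(t,B)/2}\le2L$ for every block.

A *window* $I$ consists of $Q=\lceil\sqrt T\rceil$ adjacent disjoint blocks. Fix $u^\circ\in\mathbb U$, and let $\mathcal S_I$ be the set of inputs in $\mathbb U^T$ that equal $u^\circ$ outside $I$. Call a block $B$ of the window *good* if some $g\in\mathcal S_I$ satisfies

$$F(v)-F(g)\ge\frac a2\sum_{t\in I}\rho^{d(t,B)/2}\|v(t)-g(t)\|^2\quad\text{for all }v\in\mathcal S_I.\tag{15}$$

Such a $g$ is the unique minimizer on $\mathcal S_I$, so all good blocks of a window share it.

By Lemma 2, each block is good with probability at least $p=\exp(-4mRaL/\sigma)$. The number of good blocks is at most $Q$ and has mean at least $pQ$. It is therefore at least $pQ/2$ with probability at least $p/2$.

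This event depends only on the prices in $I$, and a period contains $\lfloor T/(QL)\rfloor$ disjoint windows. With probability at least $1-Ce^{-c\sqrt T}$, one of them contains good blocks $B_{-k_0},\dots,B_{k_0}$, listed in time order, where $k_0=\lfloor(pQ-2)/4\rfloor\ge1$.

**Part II: decay towards the middle block.** Fix this window and its minimizer $g$. For an arbitrary $u\in\mathbb U^T$, put

$$e=F(u)-J^*,\qquad\Delta=u-g,\qquad Y_i=Y_{B_i}(\Delta),\qquad C_0=2L(1+\operatorname{diam}\mathbb U)^2.$$

Then $Y_i\le C_0$. For $1\le k\le k_0-|i|$, let $A_{i,k}$ be the part of $I$ strictly between $B_{i-k}$ and $B_{i+k}$.

Choose cuts $s\in B_{i-k}$ and $s'\in B_{i+k}$. Let $\Delta_1$ be the restriction of $\Delta$ to $[s,s')$ and let $\Delta_2=\Delta-\Delta_1$. We have $g+\Delta_1\in\mathcal S_I$ and $F(g+\Delta_2)\ge J^*$. Thus (8), with $v=g$, gives

$$F(g+\Delta_1)-F(g)\le e+K\sum_t\big(\rho^{d(t,s)}+\rho^{d(t,s')}\big)\|\Delta(t)\|^2.$$

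Use (15) for $B_i$ and average over both cuts with (11):

$$\frac a2\sum_{t\in A_{i,k}}\rho^{d(t,B_i)/2}\|\Delta(t)\|^2\le e+b(Y_{i-k}+Y_{i+k}).$$

A phase outside $A_{i,k}$ has distance at least $(k-1)L$ from $B_i$, so there $\rho^{d(t,B_i)}\le\theta^{k-1}\rho^{d(t,B_i)/2}$. Splitting the sum that defines $Y_i$ along the nested sets $A_{i,k}$ gives, for $|i|<k_0$,

$$Y_i\le\frac1{64}\sum_{k=1}^{k_0-|i|}\theta^{(k-2)_+}\Big(\frac eb+Y_{i-k}+Y_{i+k}\Big)+C_0\theta^{k_0-|i|-1}.\tag{16}$$

Define

$$\phi_i=\frac e{4b}+4C_0\,2^{|i|-k_0},\qquad\mu=\max_{|i|\le k_0}Y_i/\phi_i.$$

We claim that $\mu\le1$. This is clear if the maximum is attained at $|i|=k_0$. Otherwise, note that $\phi_{i\pm k}\le2^k\phi_i$, that $e/b\le4\phi_i$, and that the last term of (16) is at most $\phi_i/2$. Moreover,

$$\sum_{k\ge1}\theta^{(k-2)_+}\le3,\qquad\sum_{k\ge1}2^k\theta^{(k-2)_+}\le10.$$

Hence (16) gives $\mu\le(12+20\mu)/64+\frac12$, which proves the claim.

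Put $B=B_0$ and $\epsilon=32bC_02^{-k_0}$. We have shown that $4bY_B(u-g)\le F(u)-J^*+\epsilon/2$ for every $u\in\mathbb U^T$. Apply this to both $u$ and $\bar u$, and use $Y_B(u-\bar u)\le2Y_B(u-g)+2Y_B(\bar u-g)$ to obtain (14). ∎

The error in (14) still permits tiny oscillations with a longer period to be profitable. To exclude them, we enlarge a small deviation until its size dominates $\epsilon$.

**Proposition 6.** Let Assumption 5 hold. With probability at least $1-Ce^{-c\sqrt T}$, condition (12) holds for some block and some $\alpha_0>0$.

*Proof.* By increasing $C$, we may assume that $T$ is large. With $\epsilon$ from Proposition 5, put

$$\eta=\epsilon^{1/3},\qquad a_0=(32KT+4)\eta.$$

Then $a_0R<\sigma$, and $\eta$ is smaller than all gaps and all positive interval lengths in the definition of $\mathbb U$.

**Part I: two nondegeneracy events.** By Lemma 2, except with probability $mTa_0R/\sigma$, the minimizer $\bar u$ is unique and

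$$F(u)-F(\bar u)\ge\tfrac12a_0\|u-\bar u\|^2\quad\text{for all }u\in\mathbb U^T.\tag{17}$$

We claim that, except with probability $CT\eta$, each scalar coordinate of $\bar u$ is either an endpoint of its interval or at least $\eta$ away from both endpoints.

To see this, fix all prices except the scalar price $\pi$ of one coordinate. Let $\psi(s)+\pi s$ be the minimum of $F$ when that coordinate equals $s$. The Hessian bound in the proof of Lemma 3 shows that $\psi(s)-Cs^2/2$ is concave. At an interior minimizer, $\psi$ is therefore differentiable, with $\psi'(s)=-\pi$.

If $s\le s'$ are interior minimizers for the prices $\pi$ and $\pi'$, then optimality and semiconcavity give

$$0\le\pi-\pi'=\psi'(s')-\psi'(s)\le C(s'-s).$$

The prices that place an interior minimizer within $\eta$ of a given endpoint thus form a set of diameter at most $C\eta$. Fubini's theorem and a union bound over coordinates and endpoints prove the claim.

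**Part II: removing the error.** Assume both events and (14). For $\bar u+\Delta\in\mathbb U^T$, define

$$\Phi(\Delta)=F(\bar u+\Delta)-F(\bar u)-bY_B(\Delta).$$

Averaging (14) and (17) gives $\Phi(\Delta)\ge\frac14a_0\|\Delta\|^2-\frac12\epsilon$. Since $\epsilon=\eta^3\le a_0\eta^2/4$,

$$\Phi(\Delta)\ge\tfrac18a_0\|\Delta\|^2\quad\text{whenever }\|\Delta\|\ge\eta.\tag{18}$$

Now let $0<\|\Delta\|<\eta$ and put $\tau=\eta/\|\Delta\|>1$. Each coordinate of $\bar u+\Delta$ lies in the same interval as that of $\bar u$. By Part I, the whole segment from $\bar u$ to $\bar u+\tau\Delta$ is feasible. In particular, $\nabla F(\bar u)^\top\Delta\ge0$.

The linear term of $\Phi$ is thus nonnegative and scales by $\tau\le\tau^2$, while its quadratic term scales by $\tau^2$. Lemma 3(b) gives

$$\Phi(\tau\Delta)\le\tau^2\Phi(\Delta)+2KT\eta^3.$$

Applying (18) to $\tau\Delta$, we obtain

$$\Phi(\Delta)\ge\big(\tfrac18a_0-2KT\eta\big)\|\Delta\|^2\ge\tfrac1{16}a_0\|\Delta\|^2.$$

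This proves (12) with $\alpha_0=a_0/16$. The two additional events fail with probability at most $CT^2\eta\le Ce^{-c\sqrt T}$. ∎

**Theorem 2.** Let Assumption 5 hold, and fix $\sigma,\delta>0$. There are $C,c>0$, independent of $T$ and $\bar y$, and a set $\mathbb Y_2\subseteq\mathbb Y$ with

$$\mathbb P(\mathbb Y_2)\ge1-Ce^{-c\sqrt T},$$

such that the following statements hold for every $y\in\mathbb Y_2$.

(a) The system is strictly dissipative, in the sense of (13), with respect to its unique optimal $T$-periodic orbit $\bar r$.

(b) Along every feasible trajectory, the limit inferior of the average cost is at least $J^*/T$.

(c) For any horizon $N\ge0$, any design satisfying Assumptions 1 and 2 with the given $\delta$, and any feasible initialization, the closed-loop average cost converges to $J^*/T$. Moreover,

$$\lim_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\|(x(t),u(t))-\bar r(t)\|^2=0.$$

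*Proof.* We may again assume that $T$ is large. By Lemma 3, Theorem 1 applies. Intersect $\mathbb Y_1$ with the set from Proposition 6. Proposition 4 gives (a), and summing (13) gives (b). Summing (13) along the closed loop and using $\overline J_{cl}\le J^*/T$ gives (c). ∎

## V. Example: building cooling

The cooling model in [1, Sec. V-A] has the form

$$x(t+1)=\gamma_1x(t)+\gamma_2u(t)+w(t),\qquad0<\gamma_1<1,$$

with a bounded periodic load $w$, electricity cost $y(t)u(t)$, and the disconnected input set $\mathbb U=\{0\}\cup[0.75,1]\cup[1.5,2]$.

Replace the hard comfort bounds by a penalty on the fourth power of their violation. Assumption 5 then holds on a sufficiently large interval $\mathbb X$. It continues to hold if smooth nonconvex running costs of the chillers are added.

For any $\varrho>0$, choose $k_f=u_r(t)$ and $\mathcal X_f=\{x\in\mathbb X:|x-x_r(t)|\le\varrho\}$. Let $V_f$ be a sufficiently large multiple of $|x-x_r(t)|$, plus the correction from [1, Lemma 5],

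$$\sum_{k=0}^{T-2}\frac{T-1-k}{T}\,\ell(r(t+k),t+k).$$

Assumption 1 holds with $\delta=(1-\gamma_1)\varrho$. With $\beta(t)=1+t$, Theorem 2 shows that, for most long price cycles, no chiller schedule has a lower average cost than the closed loop, even with $N=0$. Our constants are too conservative to certify this for a specific daily cycle with a narrow price range.

## VI. Conclusion

Under uniform controllability and detectability, and with terminal sets satisfying (3), the local guarantee of economic MPC with an artificial periodic orbit is global for all but an exponentially small fraction of price profiles. For smooth stable systems with mixed-integer inputs and soft state constraints, strict dissipativity holds for most long profiles, and the scheme is then optimal on average among all trajectories.

Two questions remain open. Theorem 2 does not cover hard state constraints, and its worst-case exceptional fraction is only known to lie between $2^{-T}$ (for odd $T$) and $Ce^{-c\sqrt T}$.

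## References

[1] J. Köhler, M. A. Müller, F. Allgöwer, "Periodic optimal control of nonlinear constrained systems using economic model predictive control," *J. Process Control*, 2020. arXiv:2005.05245.

[2] L. Fagiano, A. R. Teel, "Generalized terminal state constraint for model predictive control," *Automatica*, 2013.

[3] M. A. Müller, D. Angeli, F. Allgöwer, "Economic model predictive control with self-tuning terminal cost," *Eur. J. Control*, 2013.

[4] B. Houska, M. A. Müller, "Cost-to-travel functions: a new perspective on optimal and model predictive control," *Systems & Control Letters*, 2017.

[5] J. Köhler, M. A. Müller, F. Allgöwer, "Analysis and design of model predictive control frameworks for dynamic operation – An overview," arXiv:2307.03004.

[6] M. Degner, R. Soloperto, M. N. Zeilinger, J. Lygeros, J. Köhler, "Adaptive economic model predictive control: Performance guarantees for nonlinear systems," arXiv:2412.13046.

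[7] M. Zanon, L. Grüne, M. Diehl, "Periodic optimal control, dissipativity and MPC," *IEEE Trans. Automatic Control*, 2017.

[8] M. A. Müller, L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, 2016.

[9] L. Schwenkel, A. Hadorn, M. A. Müller, F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," arXiv:2205.03118.

[10] J. Mair, L. Schwenkel, M. A. Müller, F. Allgöwer, "On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation," arXiv:2604.12840.

[11] G. Contreras, "Ground states are generically a periodic orbit," *Invent. Math.*, 2016.

[12] R. Iturriaga, K. Khanin, "Burgers turbulence and random Lagrangian systems," *Comm. Math. Phys.*, 2003.

[13] K. Khanin, K. Zhang, "Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton–Jacobi equations," arXiv:1201.3381.

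[14] R. Iturriaga, K. Khanin, K. Zhang, "Exponential convergence of solutions for random Hamilton–Jacobi equations," arXiv:1703.10218.

[15] D. Gamarnik, D. A. Goldberg, T. Weber, "Correlation decay in random decision networks," arXiv:0912.0338.

[16] D. A. Spielman, S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[17] M. G. Crandall, H. Ishii, P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, 1992.

[18] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, 2007.

[19] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, 1972.
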